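# Online Prediction over the Permutahedron of a Poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online problem of ordering $n$ jobs under precedence constraints, where the loss is the sum of waiting times. For every partial order $P$ and every number $T$ of trials, we determine the minimax regret up to an absolute constant factor. It is $\Theta(\mathrm{led}(P)\sqrt T)$, where $\mathrm{led}(P)$ is the linear extension diameter of $P$. Our algorithm attains this regret in polynomial time, given a solver for the offline problem.

## 1. Introduction

In scheduling and ranking, some objects usually have to come before others. Such requirements form a partial order, and only the permutations consistent with it may be used. This paper determines how the difficulty of learning a permutation depends on that partial order.

More precisely, let $P$ be a poset on $[n]=\{1,\dots,n\}$ with order relation $\prec$. We write a permutation as a vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$, and call it a *linear extension* of $P$ if $i\prec j$ implies $\sigma_i<\sigma_j$. Let $S(P)$ be the set of linear extensions. The *linear extension diameter* $\mathrm{led}(P)$, introduced by Felsner and Reuter [7], is the largest number of pairs that two linear extensions order differently. For example, if $n=4$ and the only relations are $1\prec2$ and $3\prec4$, then $\mathrm{led}(P)=4$, attained by $(1,2,3,4)$ and $(3,4,1,2)$.

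The prediction problem is as follows. The poset is known in advance, and in each trial $t=1,\dots,T$,

1. the player chooses $\boldsymbol\sigma_t\in S(P)$, possibly at random;
2. the adversary, who sees only the earlier choices, reveals $\boldsymbol\ell_t\in[0,1]^n$;
3. the player pays $\boldsymbol\sigma_t\cdot\boldsymbol\ell_t$.

The regret is
$$\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t-\min_{\boldsymbol\sigma\in S(P)}\sum_{t=1}^T\boldsymbol\sigma\cdot\boldsymbol\ell_t ,$$
and the *minimax regret* is the smallest expected regret that a player can guarantee.

In scheduling terms, $\ell_{t,i}$ is the processing time of job $i$ on day $t$, and $\sigma_i$ is its priority. Thus $i\prec j$ says that $j$ must be processed before $i$. In the example above, $\boldsymbol\sigma=(1,3,2,4)$ runs the jobs in the order $4,2,3,1$. Their waiting times, measured until completion, add up to $4\ell_4+3\ell_2+2\ell_3+\ell_1=\boldsymbol\sigma\cdot\boldsymbol\ell$.

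The offline problem is to minimize $\boldsymbol\sigma\cdot\boldsymbol\ell$ over $S(P)$ for a given $\boldsymbol\ell$. It is strongly NP-hard [12, 13]. It can be solved in polynomial time for series-parallel orders [12] and, more generally, for two-dimensional orders [2, 5]. Yasutake et al. [18] studied the online problem without constraints and left the case of partial orders open.

We show that the minimax regret is
$$\Theta\big(\mathrm{led}(P)\sqrt T\big)$$
for every $P$ and every $T\ge1$, with absolute constants. So competing with all linear extensions is only a constant factor harder than competing with the two most distant ones. Our algorithm runs in polynomial time given an offline solver for the subposets of $P$. It follows that, on a class of posets closed under taking subposets, the optimal regret is attainable in polynomial time as soon as any regret of the form $\mathrm{poly}(n)\,T^{1-\varepsilon}$ is.

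Both results rest on a structural property of posets. We prove that there are always weights $w_i$ such that
$$\sum_i w_i=O(\mathrm{led}(P))\quad\text{and}\quad\sum_i\frac{(\sigma_i-\tau_i)^2}{w_i}=O(\mathrm{led}(P))\quad\text{for all }\boldsymbol\sigma,\boldsymbol\tau\in S(P),$$
where the sums run over the jobs whose priority is not fixed. That is, $S(P)$ lies in an axis-parallel ellipsoid whose $\ell_1$-diameter exceeds its own by only a constant factor.

The closest previous work is by Fujita et al. [8]. Their algorithm needs no offline solver, and its loss is at most $2-2/(n+1)$ times the optimum plus $O(n^2\sqrt T)$. Without constraints, the minimax regret is known to be $\Theta(n^2\sqrt T)$ [1, 17], which is the case of an antichain in our theorem. Among general methods, Kalai and Vempala [11] turn an offline solver into an online algorithm, but not with the optimal regret for each instance. Gatmiry et al. [9] construct optimal regularizers for symmetric convex sets, in time exponential in the dimension.

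Two upper bounds that depend on $P$ follow from standard techniques. Mirror descent [16] gives $O(\mathrm{led}(P)\sqrt{T\ln n})$. Gradient descent with each coordinate scaled by its range [14] gives $O(\mathrm{inc}(P)\sqrt T)$, where $\mathrm{inc}(P)$ is the number of incomparable pairs. Brightwell and Keller [3] constructed posets with $\mathrm{inc}(P)=\Omega(\mathrm{led}(P)\ln n)$, and on these both bounds exceed ours by an unbounded factor. No argument based on the diameter alone can remove the logarithm: Section 4 shows that it is necessary when only some of the waiting times are counted.

## 2. Preliminaries

Write $D=\mathrm{led}(P)$. The *permutahedron* $K$ of $P$ is the convex hull of $S(P)$. We use $(a,b]$ for the set of $i\in[n]$ with $a<i\le b$.

We number the jobs so that $\boldsymbol\iota=(1,2,\dots,n)$ is a linear extension. An *inversion* of $\boldsymbol\sigma$ is a pair $i<j$ with $\sigma_i>\sigma_j$. Every $\boldsymbol\sigma\in S(P)$ has at most $D$ inversions, and $|\sigma_i-i|$ is at most the number of its inversions containing $i$.

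A job comparable to all others has a fixed priority, and deleting it changes neither $D$ nor the regret. If every job is of this kind, both are zero. We therefore assume that each job is incomparable to some other job.

A set $A\subseteq X\subseteq[n]$ is an *upper set of $X$* if $i\in A$, $j\in X$ and $i\prec j$ imply $j\in A$. Lower sets are defined dually. We use two elementary facts.

- **(F1)** Unions and intersections of upper sets of $[n]$ are upper sets. An upper set can be enlarged or shrunk to an upper set of any size between $0$ and $n$, by repeatedly adding a maximal element of its complement or removing one of its minimal elements.
- **(F2)** Every linear extension of the subposet on $X$ is the order induced on $X$ by some member of $S(P)$. Indeed, its union with $\prec$ is acyclic, because $\prec$ is transitive.

The procedure $\mathrm{Oracle}(X,\boldsymbol c)$ takes $X\subseteq[n]$ and $\boldsymbol c\in\mathbb Z^X$. It returns a linear extension of the subposet on $X$ that maximizes $\boldsymbol\sigma\cdot\boldsymbol c$. Since the sum of the priorities is constant, this is the offline problem with processing times $\max_jc_j-c_i$.

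For a positive vector $\boldsymbol w$, let
$$W=\sum_{i=1}^n w_i,\qquad\langle\boldsymbol x,\boldsymbol y\rangle=\sum_{i=1}^n\frac{x_iy_i}{w_i},\qquad\|\boldsymbol x\|^2=\langle\boldsymbol x,\boldsymbol x\rangle .$$
We call $\boldsymbol w$ *enclosing* if every $w_i\ge1$ and
$$\|\boldsymbol\sigma-\boldsymbol\iota\|^2\le7W\quad\text{for all }\boldsymbol\sigma\in S(P).\tag{1}$$
Then any two points of $K$ have squared distance at most $28W$.

By the following theorem, the $\ell_1$-diameter of $K$ lies between $D$ and $2D$.

**Theorem 1** (Diaconis and Graham [6]). *If two permutations $\boldsymbol\sigma,\boldsymbol\tau$ order exactly $k$ pairs differently, then $k\le\|\boldsymbol\sigma-\boldsymbol\tau\|_1\le2k$.*

## 3. Algorithm

This section presents the algorithm PosetLearn and its analysis.

### 3.1 Main Structure

PosetLearn is given in Fig. 1. It first computes enclosing weights. It then maintains a point $\boldsymbol p_t\in K$, stored as a convex combination of linear extensions.

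**Fig. 1** PosetLearn

> 1. Run **Weighting** and get $\boldsymbol w$. Let $\eta=1/\lceil\sqrt T\rceil$ and $\boldsymbol p_1=\boldsymbol\iota$.
> 2. For $t=1,\dots,T$:
>    - (a) Draw $\boldsymbol\sigma_t$ from the convex combination representing $\boldsymbol p_t$.
>    - (b) Receive $\boldsymbol\ell_t$ and pay $\boldsymbol\sigma_t\cdot\boldsymbol\ell_t$.
>    - (c) Let $p_{t+\frac12,i}=p_{t,i}-\eta w_i\ell_{t,i}$ for each $i$.
>    - (d) Let $\boldsymbol p_{t+1}=$ **Projection**$(\boldsymbol p_t,\boldsymbol p_{t+\frac12})$.

The loop is online gradient descent [19] with a separate learning rate for each coordinate [14]. The new ingredients are Weighting and the proof that its output satisfies $W=O(D)$.

For now, suppose that $\boldsymbol w$ is enclosing and that Projection returns $\boldsymbol p_{t+1}\in K$ with
$$\|\boldsymbol p_{t+1}-\boldsymbol\sigma\|^2\le\|\boldsymbol p_{t+\frac12}-\boldsymbol\sigma\|^2+\frac{4W}T\quad\text{for all }\boldsymbol\sigma\in S(P).\tag{2}$$

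**Lemma 1.** *For every $\boldsymbol\sigma\in S(P)$ and every $t$,*
$$\|\boldsymbol p_t-\boldsymbol\sigma\|^2-\|\boldsymbol p_{t+1}-\boldsymbol\sigma\|^2\ge2\eta(\boldsymbol p_t-\boldsymbol\sigma)\cdot\boldsymbol\ell_t-\frac{5W}T .$$

*Proof.* The update satisfies
$$\|\boldsymbol p_{t+\frac12}-\boldsymbol p_t\|^2=\eta^2\sum_iw_i\ell_{t,i}^2\le\frac WT .\tag{3}$$
Expanding the square gives
$$\|\boldsymbol p_{t+\frac12}-\boldsymbol\sigma\|^2\le\|\boldsymbol p_t-\boldsymbol\sigma\|^2-2\eta(\boldsymbol p_t-\boldsymbol\sigma)\cdot\boldsymbol\ell_t+\frac WT .$$
Now apply (2). □

**Lemma 2.** *For every $\boldsymbol\sigma\in S(P)$,*
$$\sum_{t=1}^T(\boldsymbol p_t-\boldsymbol\sigma)\cdot\boldsymbol\ell_t\le12W\sqrt T .$$

*Proof.* Sum Lemma 1 over $t$ and use (1). The left-hand side is at most $(7W+5W)/(2\eta)=6W\lceil\sqrt T\rceil$. □

The next three subsections establish (2), (1) and the bound on $W$, in this order.

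### 3.2 Projection

Projection, shown in Fig. 2, takes Frank–Wolfe steps toward the target point. Approximate projections of this kind were used by Kakade et al. [10]. Each step adds one linear extension to the stored combination, so no separate decomposition is needed.

**Fig. 2** Projection

> Input: $\boldsymbol p\in K$ and $\boldsymbol y\in\mathbb R^n$.
>
> Output: an approximate projection of $\boldsymbol y$ onto $K$.
>
> 1. Let $\gamma=1/(28T)$.
> 2. Repeat:
>    - (a) Let $c_i=\lfloor n^2T(y_i-p_i)/w_i\rfloor$ for each $i$, and $\boldsymbol\tau=\mathrm{Oracle}([n],\boldsymbol c)$.
>    - (b) If $\langle\boldsymbol y-\boldsymbol p,\boldsymbol\tau-\boldsymbol p\rangle\le W/T$, output $\boldsymbol p$ and stop.
>    - (c) Replace $\boldsymbol p$ by $(1-\gamma)\boldsymbol p+\gamma\boldsymbol\tau$.

**Lemma 3.** *If $\boldsymbol w$ is enclosing, the output of Projection$(\boldsymbol p_t,\boldsymbol p_{t+\frac12})$ satisfies (2). It makes at most $28T$ oracle calls, each with $|c_i|\le n^3T$.*

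*Proof.* Each execution of step (c) decreases $\|\boldsymbol y-\boldsymbol p\|^2$ by
$$2\gamma\langle\boldsymbol y-\boldsymbol p,\boldsymbol\tau-\boldsymbol p\rangle-\gamma^2\|\boldsymbol\tau-\boldsymbol p\|^2>\frac{2\gamma W}T-28\gamma^2W=\frac W{28T^2}.$$
By (3), this happens fewer than $28T$ times. Since $p_i,p_{t,i}\in[1,n]$ and $w_i\ge1$, we have $|y_i-p_i|/w_i\le n$, which bounds $c_i$.

Consider the last iteration. For every $\boldsymbol\sigma\in S(P)$,
$$\langle\boldsymbol y-\boldsymbol p,\boldsymbol\sigma\rangle\le\frac{\boldsymbol c\cdot\boldsymbol\sigma+n^2}{n^2T}\le\frac{\boldsymbol c\cdot\boldsymbol\tau+n^2}{n^2T}\le\langle\boldsymbol y-\boldsymbol p,\boldsymbol\tau\rangle+\frac1T .$$
Hence $\langle\boldsymbol y-\boldsymbol p,\boldsymbol\sigma-\boldsymbol p\rangle\le2W/T$, and
$$\|\boldsymbol y-\boldsymbol\sigma\|^2\ge\|\boldsymbol p-\boldsymbol\sigma\|^2-2\langle\boldsymbol y-\boldsymbol p,\boldsymbol\sigma-\boldsymbol p\rangle\ge\|\boldsymbol p-\boldsymbol\sigma\|^2-\frac{4W}T. \qquad\square$$

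### 3.3 Weighting

We group the pairs of jobs by their distance in $\boldsymbol\iota$, using a standard dyadic decomposition. For $L\in\{8,16,32,\dots\}$, the $m$-th *block* of size $L$ is $((m-1)L,mL]$. A *box* of size $L$ is a pair $R=(I,J)$ of nonempty blocks of size $L$, where $I$ is the $m$-th and $J$ is the $(m+2)$-th or $(m+3)$-th. Its *gap* is the $(m+1)$-th block, which has exactly $L$ elements. A given block is the $I$ of at most two boxes of its size, and the same holds for $J$ and for the gap.

Weighting is shown in Fig. 3. In each box it marks jobs until the unmarked ones admit few inversions. Marked jobs receive a large weight, and the others a small one.

**Fig. 3** Weighting

> Input: the poset $P$.
>
> Output: an enclosing vector $\boldsymbol w$.
>
> 1. For each box $R=(I,J)$, of size $L$:
>    - (a) Let $M=\emptyset$.
>    - (b) Find a linear extension of $(I\cup J)\setminus M$ whose set $E$ of inversions in $(I\setminus M)\times(J\setminus M)$ is as large as possible.
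>    - (c) If $|E|>|M|^2$, take a maximal matching in the bipartite graph $E$, add all its endpoints to $M$, and return to (b).
>    - (d) Let $N_R=|M|$. Let $w_i^R=L$ for $i\in M$, $w_i^R=N_R$ for $i\in(I\cup J)\setminus M$, and $w_i^R=0$ otherwise.
> 2. Output $w_i=23+\sum_Rw_i^R$.

We call an execution of (c) that enlarges $M$ a *round*. Since $|I\cup J|\le2L$, we have
$$LN_R\le\sum_iw_i^R\le3LN_R .\tag{4}$$

**Lemma 4.** *The output of Weighting is enclosing. It is computed with $O(n\log n)$ oracle calls, each with a $0/1$ vector.*

*Proof.* Let $\boldsymbol c$ be the indicator vector of $I\setminus M$, and $a=|I\setminus M|$. For a linear extension $\boldsymbol\sigma$ of $(I\cup J)\setminus M$, we have $\boldsymbol\sigma\cdot\boldsymbol c=|E|+a(a+1)/2$. So step (b) is one oracle call. There are at most $2n/L$ boxes of size $L$, and each has at most $L$ rounds. This bounds the number of calls.

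Fix $\boldsymbol\sigma\in S(P)$ and a box $R$, and write $N=N_R$. Let $x_i^R$ be the number of inversions of $\boldsymbol\sigma$ in $I\times J$ that contain $i$, so $x_i^R\le L$. If $N=0$, then no linear extension has an inversion in $I\times J$, and we ignore $R$.

Otherwise, for an unmarked job $i\in I\cup J$, write $x_i^R=b_i+e_i$, where $b_i\le N$ counts marked partners and $e_i$ counts unmarked ones. The stopping rule gives $\sum_ie_i\le2N^2$. Also,
$$(x_i^R)^2=b_i^2+e_i(b_i+x_i^R)\le N^2+2Le_i .$$
Summing over the marked and the unmarked jobs separately, and using (4), we get
$$\sum_{i\in I\cup J}\frac{(x_i^R)^2}{w_i^R}\le NL+\frac{2LN^2+4LN^2}N=7LN\le7\sum_iw_i^R .\tag{5}$$

Now take a pair $i<j$ whose blocks of size $8$ are neither equal nor adjacent. Let $L$ be the largest size at which their block indices differ by at least $2$. At size $2L$ the indices differ by at most $1$, so at size $L$ they differ by at most $3$. Hence $(i,j)\in I\times J$ for some box. Each job belongs to at most $23$ pairs that are not of this kind. Therefore $|\sigma_i-i|\le23+\sum_Rx_i^R$, and the Cauchy–Schwarz inequality gives
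$$\frac{(\sigma_i-i)^2}{w_i}\le23+\sum_{R:\,w_i^R>0}\frac{(x_i^R)^2}{w_i^R}.$$
Summing over $i$ and applying (5) proves (1). □

### 3.4 Total Weight

The following lemma is the core of the paper.

**Lemma 5.** *The output of Weighting satisfies $W\le CD$ for an absolute constant $C$.*

The difficulty is that different boxes and rounds use different linear extensions, while $D$ concerns a single pair of them. We first construct one linear extension that accounts for most of the long upward moves of all the others. Informally, it moves job $i$ up by $r_i$ places. The proof of Lemma 5 follows after four lemmas.

**Lemma 6.** *There are integers $r_1,\dots,r_n\ge0$ with $\sum_ir_i\le2D$ that have the following property. For $0\le k\le n$, let $F_k=\{i\le k: i+r_i>k\}$. Then every upper set $A$ of $[k]$ satisfies*
$$\sum_{i\in A\setminus F_k}(k+1-i)\le a\,(2|F_k|+a+1),\qquad a=|A\setminus F_k| .\tag{6}$$

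*Proof.* We build a linear extension $\boldsymbol\rho$ from the highest priority downward. Let $Q$ be the set of jobs not yet placed, initially $[n]$. To *place* an upper set $A$ of $Q$ is to give its jobs the highest unused priorities, ordered as in $\boldsymbol\iota$, and remove them from $Q$. Any sequence of placements that exhausts $Q$ produces a linear extension.

We run stages $k=n,n-1,\dots,1$, with $Q\subseteq[k]$ at the start of stage $k$. In stage $k$, as long as some upper set $A$ of $Q$ satisfies
$$m(A):=\sum_{i\in A}(k+1-i)>|A|\,\big(2|[k]\setminus Q|+|A|+1\big),\tag{7}$$
we place $A$ and set $r_i=k+1-i$ for $i\in A$. When this loop ends, if $k\in Q$, we place $\{k\}$ and set $r_k=0$.

At the end of the loop of stage $k$, the set $[k]\setminus Q$ consists of the jobs of $[k]$ placed by the loops of stages $k'\ge k$. This set is $F_k$. If $A$ is an upper set of $[k]$, then $A\setminus F_k=A\cap Q$ is an upper set of $Q$. It fails (7), which proves (6).

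It remains to bound $\sum_ir_i$. Consider a set $A$ placed by the loop of stage $k$. Let $a=|A|$, and let $f=|[k]\setminus Q|$ just before the placement. There are $m(A)-a$ pairs $(i,j)$ with $i\in A$ and $i<j\le k$. In at most $af$ of them $j$ is already placed, and in $a(a-1)/2$ of them $j\in A$. The remaining pairs are inversions of $\boldsymbol\rho$. By (7), their number is at least
$$m(A)-\frac{a(2f+a+1)}2>\frac{m(A)}2=\frac12\sum_{i\in A}r_i .$$
Different placements give different inversions, and $\boldsymbol\rho$ has at most $D$ inversions. □

We also apply Lemma 6 to the reverse of $P$, renaming job $j$ as $n+1-j$. This gives integers $r'_j\ge0$ with $\sum_jr'_j\le2D$, and sets $F'_k=\{j>k: j-r'_j\le k\}$. Every lower set $B$ of $(k,n]$ satisfies
$$\sum_{j\in B\setminus F'_k}(j-k)\le b\,(2|F'_k|+b+1),\qquad b=|B\setminus F'_k| .\tag{8}$$

A *$k$-cut* is an upper set $U$ of $[n]$ with $n-k$ elements. For such a $U$, the set $A=U\cap[k]$ is an upper set of $[k]$, the set $B=(k,n]\setminus U$ is a lower set of $(k,n]$, and $|A|=|B|$. Let $\delta(k)$ be the maximum of this size over all $k$-cuts, and define
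$$d(k)=\delta(k)+|F_k|+|F'_k| .$$
For these $A$ and $B$, the right-hand sides of (6) and (8) are at most $2d(k)^2$. Let $s>0$. A job with $i\le k-s$ and $r_i\le s$ is outside $F_k$ and has $k+1-i>s$. Likewise, a job with $j>k+s$ and $r'_j\le s$ is outside $F'_k$ and has $j-k>s$. So every $k$-cut $U$ satisfies
$$\big|\{i\in U: i\le k-s,\ r_i\le s\}\big|\le\frac{2d(k)^2}s,\qquad\big|\{j\notin U: j>k+s,\ r'_j\le s\}\big|\le\frac{2d(k)^2}s .\tag{9}$$

**Lemma 7.** *We have $\sum_{k=0}^nd(k)\le268D$ and $n\le536D$.*

*Proof.* Let $\phi(k)=|F_k|+|F'_k|$. Then $\sum_k\phi(k)\le\sum_i(r_i+r'_i)\le4D$. Call $k$ *wide* if $\delta(k)>2\phi(k)$. The other indices contribute at most $8D$ to $\sum_k\delta(k)$.

Let $k$ be wide, write $\delta=\delta(k)$, and let $U_k$ be a $k$-cut attaining $\delta$. The set $(U_k\cap[k])\setminus F_k$ has more than $\delta/2$ elements. By (6), the average of $k+1-i$ over this set is at most $(\delta-1)+\delta+1=2\delta$. By Markov's inequality, more than $\delta/4$ jobs of $(k-4\delta,k]$ belong to $U_k$. In the same way, (8) shows that more than $\delta/4$ jobs of $(k,k+4\delta]$ do not belong to $U_k$.

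Let $H_k=(k-4\delta,k+4\delta]$. Starting from $\boldsymbol\iota$, rearrange $H_k$ so that the jobs in $U_k$ come above the others, keeping the order within each of the two parts. Since $U_k$ is an upper set, the result is a linear extension. It has more than $\delta^2/16$ inversions. Such rearrangements can be made simultaneously on disjoint intervals.

We now use the Vitali covering argument. Scan the wide indices in nonincreasing order of $\delta$, and keep $k$ if $H_k$ is disjoint from the intervals kept so far. The kept indices satisfy $\sum\delta(k)^2\le16D$. For every wide $k'$ there is a kept $k$ with $\delta(k')\le\delta(k)$ and $H_{k'}\cap H_k\ne\emptyset$, and hence $|k'-k|<8\delta(k)$. Therefore
$$\sum_{k'\text{ wide}}\delta(k')\le\sum_{k\text{ kept}}16\,\delta(k)^2\le256D .$$
In total, $\sum_kd(k)\le(256+8+4)D$.

Finally, each job $i$ is incomparable to another job. So its lowest feasible priority $1+|\{j:j\prec i\}|$ differs from its highest one $n-|\{j:i\prec j\}|$, and some $\boldsymbol\sigma\in S(P)$ has $\sigma_i\neq i$. The sets $\{j:\sigma_j>k\}$ are $k$-cuts. They show that $\delta(i)\ge1$ if $\sigma_i>i$, and that $\delta(i-1)\ge1$ if $\sigma_i<i$. Thus $n\le2\sum_k\delta(k)$. □

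Now fix a box $R=(I,J)$ of size $L$, and let $s=L/8$. Split its gap into eight consecutive intervals $G_1,\dots,G_8$ of length $s$. Let $k_2,k_4,k_6$ minimize $d(k)$ over $G_2,G_4,G_6$, respectively. Then
$$\max I\le k_2-s,\qquad k_2+s\le k_4\le k_6-s,\qquad k_6+s<\min J .\tag{10}$$
Define
$$d_R=\max\{d(k_2),d(k_4),d(k_6)\},\qquad h_R=|\{i\in I:r_i>s\}|+|\{j\in J:r'_j>s\}| .$$
The next lemma handles many linear extensions at once by merging their cuts.

**Lemma 8.** *Suppose that $d_R\le L/8$, and let $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^q\in S(P)$. Consider a matching in $I\times J$ in which each edge is an inversion of some $\boldsymbol\sigma^l$. Its number of edges is at most*
$$h_R+\frac{32d_R^2}L\Big(1+\frac{16\,q\,d_R}L\Big).$$

*Proof.* Let $U^l=\{i:\sigma_i^l>k_4\}$, which is a $k_4$-cut. If $(i,j)$ is an inversion of $\boldsymbol\sigma^l$, then $i\in U^l$ or $j\notin U^l$. If $d_R=0$, every $U^l$ equals $(k_4,n]$, so the matching is empty.

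Otherwise let $g=\lfloor s/d_R\rfloor\ge L/(16d_R)$. Divide the cuts into at most $1+16qd_R/L$ groups, each with at most $g$ cuts. Every $U^l$ contains at most $d_R$ jobs outside $(k_4,n]$ and misses at most $d_R$ jobs inside it.

The union of a group is thus an upper set with at most $n-k_4+gd_R\le n-k_2$ elements. By (F1), it is contained in a $k_2$-cut. By (9) and (10), it contains at most $16d_R^2/L$ jobs $i\in I$ with $r_i\le s$.

The intersection of a group is an upper set with at least $n-k_4-gd_R\ge n-k_6$ elements, so it contains a $k_6$-cut. By (9) and (10), it misses at most $16d_R^2/L$ jobs $j\in J$ with $r'_j\le s$.

Each edge of the matching has an endpoint that is counted either in $h_R$ or in one of these two bounds for some group. Distinct edges have distinct endpoints, and the claim follows. □

**Lemma 9.** *Let $z_R=\min\{d_R,L\}^{3/2}/\sqrt L$. Then $N_R\le4h_R+200z_R$.*

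*Proof.* Write $N=N_R$. If $d_R>L/8$, then $z_R>L/23$ and $N\le2L\le46z_R$. So we may assume that $d_R\le L/8$, and also that $N>200z_R$.

The jobs marked in a round cover all edges of $E$, and each job covers at most $L$ edges. Hence a round marks at least $|E|/L>|M|^2/L$ jobs.

Consider the first round after which $|M|\ge N/2$, together with all later rounds. Each later round marks more than $N^2/(4L)$ jobs, and the later rounds mark at most $N/2$ jobs in all. So the number $q$ of rounds considered satisfies
$$q\le1+\frac{2L}N\le\frac{4L}N .$$
These rounds mark more than $N/2$ jobs. Their matchings are vertex-disjoint, so together they form a matching with more than $N/4$ edges. By (F2), the linear extensions used in these rounds extend to members of $S(P)$. Lemma 8 now gives
$$N\le4h_R+\frac{128d_R^2}L+\frac{8192d_R^3}{LN}\le4h_R+128z_R+\frac{8192z_R^2}N\le4h_R+169z_R. \qquad\square$$

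*Proof of Lemma 5.* Write $L_R$ for the size of a box $R$. By (4) and Lemma 9,
$$W\le23n+12\sum_RL_Rh_R+600\sum_RL_Rz_R .\tag{11}$$

A job $i$ belongs to the block $I$ of at most two boxes of each size $L$, and it is counted there only if $L<8r_i$. These sizes add up to at most $16r_i$. The same holds for $J$ and $r'_i$. Hence
$$\sum_RL_Rh_R\le32\sum_i(r_i+r'_i)\le128D .$$

On one of the intervals $G_2,G_4,G_6$ of a box $R$, we have $d(k)\ge d_R$ throughout. That interval has $L_R/8$ elements, so
$$L_Rz_R\le8\sum_{k\text{ in the gap of }R}\frac{\min\{d(k),L_R\}^{3/2}}{\sqrt{L_R}} .$$
Each $k$ lies in the gaps of at most two boxes of each size. For any $x\ge0$, summing over powers of two gives
$$\sum_L\frac{\min\{x,L\}^{3/2}}{\sqrt L}=\sum_{L\le x}L+x^{3/2}\sum_{L>x}L^{-1/2}\le2x+\frac x{1-2^{-1/2}}\le6x .$$
Therefore $\sum_RL_Rz_R\le96\sum_kd(k)$. Substituting these bounds and Lemma 7 into (11) proves the lemma with $C=2\cdot10^7$. □

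### 3.5 Main Result

We can now state the regret bound. For statements about running time, the losses are rational numbers of polynomial length.

**Theorem 2.** *For every poset $P$ and every $T\ge1$, PosetLearn satisfies*
$$\mathbb E\left[\sum_{t=1}^T\boldsymbol\sigma_t\cdot\boldsymbol\ell_t-\min_{\boldsymbol\sigma\in S(P)}\sum_{t=1}^T\boldsymbol\sigma\cdot\boldsymbol\ell_t\right]\le12C\,\mathrm{led}(P)\sqrt T .$$
*It makes $O(n\log n)$ oracle calls before the first trial and at most $28T$ in each trial. The rest of its computation takes time polynomial in $n$ and $T$.*

*Proof.* Given the past and $\boldsymbol\ell_t$, the expectation of $\boldsymbol\sigma_t$ is $\boldsymbol p_t$. So we may replace $\boldsymbol\sigma_t$ by $\boldsymbol p_t$ inside the expectation, and the regret bound and the numbers of calls follow from Lemmas 2–5. The stored combination has at most $28T^2$ terms. The denominators of its coefficients divide $(28T)^{28T^2}$, so all numbers have polynomial length. □

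The use of an offline solver cannot be avoided, as the next theorem shows.

**Theorem 3.** *Let $\mathcal C$ be a class of posets closed under taking induced subposets. The following are equivalent.*

1. *The offline problem on $\mathcal C$, with integer processing times given in unary, can be solved with probability at least $2/3$ in polynomial time.*
2. *For some constants $a,\varepsilon>0$, a player running in time $\mathrm{poly}(n,T)$ has expected regret $O(n^aT^{1-\varepsilon})$ on $\mathcal C$.*
3. *A player running in time $\mathrm{poly}(n,T)$ has expected regret $O(\mathrm{led}(P)\sqrt T)$ for every $P\in\mathcal C$.*

*Proof.* Statement 3 implies statement 2 because $\mathrm{led}(P)\le n^2$.

Assume statement 2, and let $\boldsymbol c$ be a vector of integer processing times with largest entry $c_{\max}>0$. Give the player the loss $\boldsymbol c/c_{\max}$ in every trial, and output its best prediction. The regret is nonnegative, and it is at least $T/c_{\max}$ if no prediction is optimal. By Markov's inequality, this event has probability $O(n^ac_{\max}T^{-\varepsilon})$. A polynomial $T$ makes it at most $1/3$, which gives statement 1.

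Assume statement 1. By Lemmas 3 and 4, every oracle call of PosetLearn is an instance on a member of $\mathcal C$ with polynomially bounded integers. Repeat each call and keep the best feasible answer, using the order of $\boldsymbol\iota$ if there is none. With polynomially many repetitions, all answers are optimal with probability at least $1-1/(n^2T)$. Stop Projection after $28T$ calls in any case. The regret never exceeds $n^2T$, so failures add at most $1\le D$ to its expectation. Theorem 2 gives statement 3. □

For instance, statement 1 holds for two-dimensional orders [2, 5]. It also holds for orders of bounded width, by dynamic programming over the upper sets. For the class of all posets it fails unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [12, 13].

The weights also have a consequence for decomposition. An exact decomposition of a point of the permutahedron can need $n$ permutations. For an approximate one, the number needed depends on neither $n$ nor $P$.

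**Corollary 4.** *For every distribution on $S(P)$, we have $\sum_i\sqrt{\operatorname{Var}\sigma_i}=O(\mathrm{led}(P))$. For $0<\varepsilon\le1$, every $\boldsymbol p\in K$ is within $\ell_1$-distance $\varepsilon\,\mathrm{led}(P)$ of an average of $O(1/\varepsilon^2)$ linear extensions.*

*Proof.* By the Cauchy–Schwarz inequality, (1) and Lemma 5,
$$\sum_i\sqrt{\operatorname{Var}\sigma_i}\le\sqrt{W\,\mathbb E\|\boldsymbol\sigma-\boldsymbol\iota\|^2}\le\sqrt7\,CD .$$
The second claim follows by Maurey's sampling argument [15]. Average $k$ independent samples from a distribution with mean $\boldsymbol p$. The expected $\ell_1$-error is at most $\sum_i\sqrt{\operatorname{Var}\sigma_i/k}$. □

## 4. Lower Bound

We now show that Theorem 2 is tight for each individual poset and each horizon. The standard argument with random signs suffices.

**Theorem 5.** *For every $P$ and every $T\ge1$, there are independent and identically distributed losses under which every player has expected regret at least $\mathrm{led}(P)\sqrt T/7$.*

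*Proof.* By Theorem 1, there are $\boldsymbol\sigma,\boldsymbol\tau\in S(P)$ with $\|\boldsymbol\sigma-\boldsymbol\tau\|_1\ge D$. Let $v_i=\operatorname{sign}(\sigma_i-\tau_i)$ and $\ell_{t,i}=(1+\xi_tv_i)/2$, where the $\xi_t$ are independent uniform signs. Let $Z=\sum_t\xi_t$.

Every player has expected loss $Tn(n+1)/4$. The better of $\boldsymbol\sigma$ and $\boldsymbol\tau$ has loss
$$\frac{Tn(n+1)}4+\frac{Z\,\boldsymbol v\cdot(\boldsymbol\sigma+\boldsymbol\tau)}4-\frac{|Z|\,\|\boldsymbol\sigma-\boldsymbol\tau\|_1}4 .$$
So the expected regret is at least $D\,\mathbb E|Z|/4$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{T/3},$$
and $4\sqrt3<7$. □

**Corollary 6.** *For every poset $P$ and every $T\ge1$, the minimax regret is $\Theta(\mathrm{led}(P)\sqrt T)$, with absolute constants.*

For the antichain, this agrees with [1, 17] and not with the lower bound $\Omega(n^2\sqrt{T\ln n})$ stated in [18]. The reduction given there uses multiples of $(1,\dots,1)$, on which all permutations have the same loss.

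The factor $\sqrt{\ln n}$ does appear in a nearby problem. Suppose that only the waiting times of a fixed set $Y$ of jobs are counted. The loss of a schedule is then $\boldsymbol x\cdot\boldsymbol\ell$, where $x_i$ is the number of jobs of $Y$ not processed before job $i$. We use the lower bound for the $m$-expert problem, in which the player picks one of $m$ experts in each trial and pays its loss in $[0,1]$.

**Theorem 7** (Cesa-Bianchi et al. [4]). *For $m\ge2$ and all sufficiently large $T$, the minimax regret of the $m$-expert problem is $\Omega(\sqrt{T\ln m})$.*

**Theorem 8.** *For every $m\ge2$, there are a poset on $n=m^3+m$ jobs and a set $Y$ such that the feasible vectors $\boldsymbol x$ have $\ell_1$-diameter at most $3m^2$, while the minimax regret is $\Omega(m^2\sqrt{T\ln n})$ for all sufficiently large $T$.*

*Proof.* Take $Y=\{y_1,\dots,y_m\}$ and $m$ further groups $A_1,\dots,A_m$ of $m^2$ jobs each. Require the jobs of $A_j$ to be processed before $y_l$ whenever $l\ne j$.

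For $i\in A_j$ we have $x_i\in\{m-1,m\}$, and $x_i=m-1$ is possible only if $y_j$ is the first job of $Y$. So two feasible vectors differ by at most $2m^2$ on the groups, and by at most $m^2$ on $Y$.

Given expert losses $u_{t,j}$, give the jobs of $A_j$ processing time $1-u_{t,j}$, and the jobs of $Y$ processing time $0$. A schedule in which $y_j$ is the first job of $Y$ has loss at least
$$m^3\sum_l(1-u_{t,l})-m^2+m^2u_{t,j}.$$
Equality holds for the schedule that runs the other groups, then $y_j$, then $A_j$, and then the rest of $Y$. Hence the regret is at least $m^2$ times that of a player who follows expert $j$ whenever $y_j$ comes first. Theorem 7 completes the proof. □

Thus Corollary 6 depends on the jobs being counted equally, and does not follow from the presence of precedence constraints alone.

## 5. Conclusion

We have shown that the linear extension diameter determines the minimax regret of online scheduling under any precedence constraints. On every class of posets closed under taking subposets, this regret is attainable in polynomial time exactly when the offline problem with unary processing times is solvable in randomized polynomial time.

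The constant in Lemma 5 is large, and we have not tried to optimize it. Finding its true size is one open problem. Another is to characterize the minimax regret for general weighted sums of waiting times, where Theorem 8 shows that the diameter is no longer enough.

## References

1) N. Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. *Proc. AISTATS*, PMLR 33:29–37, 2014.
2) C. Ambühl and M. Mastrolilli. Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*, 53:488–503, 2009.
3) G. Brightwell and M. T. Keller. The reversal ratio of a poset. *Order*, 32:43–52, 2015. arXiv:1107.2846.
4) N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.
5) J. R. Correa and A. S. Schulz. Single-machine scheduling with precedence constraints. *Mathematics of Operations Research*, 30(4):1005–1021, 2005.
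6) P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39(2):262–268, 1977.
7) S. Felsner and K. Reuter. The linear extension diameter of a poset. *SIAM Journal on Discrete Mathematics*, 12(3):360–373, 1999.
8) T. Fujita, K. Hatano, S. Kijima, and E. Takimoto. Online linear optimization for job scheduling under precedence constraints. *Proc. ALT*, 2015.
9) K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
10) S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3):1088–1106, 2009.
11) A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.
12) E. L. Lawler. Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90, 1978.
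13) J. K. Lenstra and A. H. G. Rinnooy Kan. Complexity of scheduling under precedence constraints. *Operations Research*, 26:22–35, 1978.
14) H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *Proc. COLT*, 2010.
15) G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
16) S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4(2):107–194, 2012.
17) D. Suehiro, K. Hatano, S. Kijima, E. Takimoto, and K. Nagano. Online prediction under submodular constraints. *Proc. ALT*, 2012.
18) S. Yasutake, K. Hatano, S. Kijima, E. Takimoto, and M. Takeda. Online prediction over permutahedron. *IPSJ SIG Technical Report*, 2011-AL-134(12), 2011.
19) M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*, 2003.
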